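\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sX}{\mathbb{X}}

\title{Bounding Linear Regions of Deep Rectifier Networks with a Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serra and Ramalingam bounded the number of linear regions of a trained
rectifier network in terms of how many units of each layer can be active and
how many are unstable. Their argument counts the cells of a hyperplane
arrangement inside each region and passes a worst-case distribution of those
cells through a recurrence. We give a direct proof, in which the bound counts
ways of handing units to an adversary. Two players write down an activation
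pattern, and one of them wins if some input produces it. By a known identity
with a five-line proof, the number of linear regions equals the number of
divisions of the moves under which that player can force a win. The bound
follows by letting the adversary switch off all of his units. The proof is
self-contained, and its only geometric ingredient is that $d+1$ vectors in
$\mathbb{R}^d$ are linearly dependent.
\end{abstract}

\section{Introduction}

A network of Rectified Linear Units (ReLUs) is affine on every set of inputs
that activate the same units. The number of these sets, known as linear
regions, is a common measure of what the network can express. Most upper bounds
on that number depend on the layer widths alone. The main theorem of
\citet[Theorem~2]{SR} also reflects the trained coefficients, since it discounts
the units that keep the same state throughout a region of the preceding layers.

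Their bound is a sum of products of binomial coefficients. It has the form of a
count: choose $j_l$ unstable units in each layer $l$, and lose $j_l$ active units
for doing so. However, the expression arises from unrolling a recurrence. Our
aim is to obtain it as a count, which turns out to require less machinery.

\subsection{Linear Regions and Hyperplane Arrangements}

An arrangement of $p$ hyperplanes in $\mathbb{R}^d$ has at most
$\sum_{j\le d}\binom{p}{j}$ cells \citep{Zaslavsky}. Multiplying such estimates
across layers gives the bounds of \citet{Raghu} and \citet{Montufar}.
\citet{STR} observed that a region with few active units has a low-dimensional
image, and hence few subregions. To exploit that, they bound how many cells have
each number of active units and feed the worst case to a recurrence.
\citet{SR} extend this recurrence to account for stable units.
\citet{HvdG} formalize the worst-case step through a dominance order on
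histograms, a framework in which \citet{Xie} and \citet{Hinz} sharpen the bounds
that depend only on the architecture. We know of no proof of the theorem of
\citet{SR} that departs from this line of argument.

\subsection{Counting and Shattered Sets}

A set of binary vectors shatters a set of coordinates if it takes all possible
values on them. Bounding the size of a set through what it shatters goes back to
\citet{VC}, \citet{Sauer}, and \citet{Shelah}, and the link with a single
hyperplane arrangement is well known \citep{GW}. \citet{Pajor} showed that there
are at least as many shattered sets as vectors. \citet{ARS} obtained an equality
with the stricter notion of order-shattering, which can be phrased through the
word games of \citet{ST}. We use that equality in its game form.

The order of the coordinates is what makes it suitable for deep networks.
Ordinary shattering lets different states of a layer be attained in different
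regions of the preceding layers, where the units compute different affine
functions. In the game, the preceding layers have already been played, and so
all states must be attained in one region.

\subsection{Contributions of This Paper}

The theorem is due to \citet{SR}, and both lemmas below rest on known arguments,
which we credit and give in full. What we add is the following:
\begin{enumerate}[(i)]
\item We express the exact number of linear regions through a game on the units
of the network. See Section~\ref{sec:game}.
\item We deduce the upper bound by examining one play of that game. This removes
the cell count for arrangements, the recurrence for the number of subregions,
and the worst-case step. See Section~\ref{sec:ub}, and Appendix~\ref{app:compare}
for a comparison.
\end{enumerate}

\section{Preliminaries and Notations}

The network has an input $x$ in a nonempty set $\sX\subseteq\mathbb{R}^{n_0}$
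and $L$ layers of widths $n_1,\dots,n_L$. Starting from $h^0=x$, layer $l$
computes $g^l=W^lh^{l-1}+b^l$ and outputs $h^l=\max\{0,g^l\}$, coordinatewise.
Its unit $i$ is \emph{active} at $x$ if $g^l_i>0$ and \emph{inactive} otherwise.
With $S^l$ denoting the set of active units in layer $l$, the \emph{activation
pattern} of $x$ is $(S^1,\dots,S^L)$. We treat all input coordinates as active
units of layer $0$, so that $S^0=\{1,\dots,n_0\}$.

A \emph{region of depth $l$} is a nonempty set consisting of all inputs in $\sX$
with given $S^1,\dots,S^l$. The only region of depth $0$ is $\sX$. The
\emph{linear regions} are those of depth $L$, whether full-dimensional or not,
and $N$ is their number.

A unit \emph{can be active} on $P\subseteq\sX$ if it is active at some point of
$P$. It is \emph{unstable} on $P$ if, in addition, it is inactive at another
point of $P$. We say that $P$ \emph{shatters} a set $U$ of units if each of the
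$2^{|U|}$ combinations of their states occurs at some point of $P$.

\section{Counting and a Game Formulation}\label{sec:game}

Let $Z\subseteq\{0,1\}^n$ and $T\subseteq\{1,\dots,n\}$ be known to two players,
Builder and Spoiler. They write a vector $z$ from left to right, one bit per
round and in full view. Spoiler moves in the rounds of $T$, and Builder moves in
the others. We call $T$ \emph{safe} if Builder has a strategy that guarantees
$z\in Z$.

\begin{lem}[\citealp{ARS}]\label{lem:count}
There are exactly $|Z|$ safe sets.
\end{lem}
\begin{proof}
We use induction on $n$, the case $n=0$ being immediate. For $c\in\{0,1\}$, let
$Z_c=\{z' : (c,z')\in Z\}$, and let $\cT_c$ consist of the subsets of
$\{2,\dots,n\}$ that are safe for $Z_c$. A set $T\subseteq\{2,\dots,n\}$ is safe
for $Z$ exactly when $T\in\cT_0\cup\cT_1$, and $T\cup\{1\}$ is safe for $Z$
exactly when $T\in\cT_0\cap\cT_1$. The number of safe sets is therefore
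$|\cT_0\cup\cT_1|+|\cT_0\cap\cT_1|=|\cT_0|+|\cT_1|=|Z_0|+|Z_1|=|Z|$.
\end{proof}

For a network, we play in $L$ stages, where stage $l$ consists of rounds
$(l,1),\dots,(l,n_l)$. When stage $l$ begins, the players have declared
$S^1,\dots,S^{l-1}$. Let $P\subseteq\sX$ be the set, possibly empty, of inputs
that agree with those declarations. We list the units of layer $l$ with
\emph{those unstable on $P$ first}, breaking ties by index. In round $(l,i)$, the
player to move declares the $i$-th unit of the list active or inactive. Builder
wins if the final tuple $(S^1,\dots,S^L)$ is the activation pattern of an input
in $\sX$.

Each list is determined by the earlier stages, and so each tuple comes from
exactly one sequence of moves. Hence $N$ sequences are wins for Builder, and
Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:exact}
N=\text{the number of safe sets of rounds.}
\end{equation}

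\section{Analytical Upper Bound}\label{sec:ub}

We first limit how many units a region can shatter. The next lemma combines the
bottleneck observation of \citet{STR} with the standard argument for the
Vapnik--Chervonenkis dimension of half-spaces \citep[see][]{Dudley}.

\begin{lem}\label{lem:rank}
If the region $P$ given by $S^1,\dots,S^{l-1}$ shatters a set $U$ of units of
layer $l$, then $|U|\le|S^m|$ for every $0\le m<l$.
\end{lem}
\begin{proof}
On $P$, each ReLU before layer $l$ acts as the identity or as zero, so the
$g^l_i$ are affine functions of the $|S^m|$ values $h^m_s$, $s\in S^m$. If
$|U|>|S^m|$, their linear parts are dependent. Thus some combination
$\sum_{i\in U}a_ig^l_i$ is constant on $P$, where we may assume that
$U^+=\{i\in U:a_i>0\}$ is nonempty. But this combination is positive where the
active units of $U$ are exactly $U^+$, and nonpositive where they are exactly
$U\setminus U^+$.
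\end{proof}

We now state the result of \citet{SR} with the conventions of their own proof.
In particular, we correct a misprinted index in the definition of $k_l$.
Appendix~\ref{app:statement} shows that these conventions are necessary.

\begin{thm}\label{thm:ub}
For $l=1,\dots,L$, let $\cA_l,\cI_l:\mathbb{Z}\to\mathbb{Z}_{\ge0}$ have the
following property. On any region of depth $l-1$ with at most $k$ active units in
layer $l-1$, at most $\cA_l(k)$ units of layer $l$ can be active and at most
$\cI_l(k)$ are unstable. Then
\[
N\le\sum_{(j_1,\dots,j_L)\in J}\ \prod_{l=1}^L\binom{\cI_l(k_{l-1})}{j_l},
\]
where $k_0=n_0$, $k_l=\cA_l(k_{l-1})-j_l$, and $J$ is the set of integer tuples
with
\[
0\le j_l\le\min\{n_0,k_1,\dots,k_{l-1},\cI_l(k_{l-1})\}
\qquad\text{for } l=1,\dots,L.
\]
\end{thm}
\begin{proof}
Fix a safe set $T$ and a winning strategy for Builder. Let
$T_l=\{i:(l,i)\in T\}$ and $j_l=|T_l|$, and define $k_l$ as above. Let Spoiler
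declare all of his units inactive. Since Builder wins, this play yields the
pattern $(S^1,\dots,S^L)$ of some input.

Let $P$ be the region given by $S^1,\dots,S^{l-1}$, and let $U$ be the $j_l$ units
that Spoiler declares in stage $l$. After the same first $l-1$ stages, he could
have declared any states for these units, and Builder would still have won.
Hence $P$ shatters $U$. Assuming that $|S^m|\le k_m$ for all $m<l$, we draw three
conclusions.
\begin{enumerate}[(a)]
\item The units of $U$ are unstable on $P$. Unstable units are listed first, so
$T_l\subseteq\{1,\dots,\cI_l(k_{l-1})\}$.
\item By Lemma~\ref{lem:rank}, $j_l\le\min\{k_0,\dots,k_{l-1}\}$.
\item The sets $U$ and $S^l$ are disjoint, and all their units can be active on
$P$, so $|S^l|\le\cA_l(k_{l-1})-j_l=k_l$.
\end{enumerate}
Since $|S^0|=k_0$, conclusion (c) carries the assumption through all layers. By
(a) and (b), every safe set has $(j_1,\dots,j_L)\in J$. By (a), at most
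$\prod_l\binom{\cI_l(k_{l-1})}{j_l}$ safe sets share a given tuple. The bound
follows from~\eqref{eq:exact}.
\end{proof}

The constant functions $\cA_l=\cI_l=n_l$ satisfy the hypothesis for every
network, so the same proof gives Theorem~1 of \citet{STR}.

As an illustration, take $\sX=[-3,3]$, $g^1=(x-1,\,-x-1)$, and
$g^2=h^1_1+h^1_2-1$. Call the three rounds $p,q,r$, and write $1$ for active.
The patterns are $000$, $100$, $101$, $010$, and $011$, and the five safe sets
are $\emptyset$, $\{p\}$, $\{q\}$, $\{r\}$, and $\{p,r\}$. With
$\cA_l=\cI_l=n_l$ the bound is $6$. The extra set that it counts is $\{q,r\}$.

\section{Conclusion}

The bound of \citet{SR} counts the ways to give Spoiler $j_l$ moves in each layer
that pass two necessary tests for safety: his units must be unstable, and they
cannot outnumber the active units of any earlier layer. The subtraction in
$\cA_l(k_{l-1})-j_l$ records that he may switch them off. Because
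\eqref{eq:exact} is an identity, the gap between the bound and $N$ is precisely
the number of counted sets that are not safe. Any other strategy for Spoiler that
defeats some of those sets gives a tighter bound.

\appendix

\section{Conventions in the Statement of Theorem~\ref{thm:ub}}
\label{app:statement}

This appendix is not needed for the proof. Our wording differs from that of
\citet{SR} in three places. In each of them we follow their argument, and the
alternative reading is false.

\paragraph{The index in $k_l$.}
Their statement prints $k_l=\cA_l(k_{l-1})-j_{l-1}$, with $j_0$ undefined, whereas
their recurrence subtracts $j_l$. Take $\sX=[-3,3]^2$, $g^1=(x_1,x_2)$,
$g^2=h^1_1+h^1_2-1$, $g^3=h^2-1$, and $\cA_l=\cI_l=n_l$. Three of the four
quadrants split into three regions each, so $N=10$, which equals the bound in
Theorem~\ref{thm:ub}. The printed index would force $0\le j_3\le1-j_1$ and give at
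most $8$, whatever the value of $j_0$.

\paragraph{At most $k$ active units.}
Their recurrence is defined for regions with at most $k$ active units, and their
estimates of $\cA_l(k)$ and $\cI_l(k)$ range over sets of size at most $k$. For
nondecreasing $\cA_l$ and $\cI_l$, it makes no difference to write ``exactly
$k$''. In general it does. Take $\sX=[-4,4]$ and
\[
g^1=(x-1,\ x-2,\ -x-1,\ -x-2),\qquad g^2=h^1_1+h^1_2+h^1_3+h^1_4-3 .
\]
The five regions of depth $1$ have $2,1,0,1,2$ active units. The last unit is
unstable only on the outer two, so $N=7$. With ``exactly $k$'' we could choose
$\cA_1(1)=\cI_1(1)=4$ and $\cI_2(3)=\cI_2(4)=0$, and the sum would be $5$.

\paragraph{Units that can be active.}
They introduce $\cA_l(k)$ as counting the units that can be active, of which the
unstable units are a subset. It does not suffice to count the units active at a
single input. In the last network, that would allow $\cA_1(1)=2$, $\cI_1(1)=4$,
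$\cI_2(1)=0$, and $\cI_2(2)=1$, and the sum would be $2+4=6<7$.

\section{Previous Proof of the Upper Bound}\label{app:compare}

The proof of \citet{SR}, with the parts that it inherits from \citet{STR}, has
four steps.
\begin{enumerate}[(1)]
\item The dimension $d$ of the image of a region is bounded by the numbers of
active units in earlier layers.
\item Zaslavsky's bound, adapted to arrangements of rank $d$, limits the number
of cells into which the next layer cuts the region.
\item A function $R(l,k,d)$ bounding the number of subregions is defined by a
recurrence, which groups the cells by their numbers of active units and is
unrolled at the end.
\item The unknown group sizes are replaced by binomial coefficients, by moving
cells to the groups with the most active units. This exchange requires that the
move cannot lower the estimate for later layers. \citet{HvdG} treat the
corresponding monotonicity in detail for bounds that depend only on the widths.
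\end{enumerate}
We keep the idea of step (1) as the first sentence of the proof of
Lemma~\ref{lem:rank}. The other steps give way to a linear dependence and one
application of Lemma~\ref{lem:count} to the whole network. We never count the
cells inside a region or compare distributions of cells. For $L=1$, our two
lemmas amount to the usual proof of the cell bound by shattering. Thus, the
ingredients that would prove step (2) alone already suffice for the theorem at
every depth.

\begin{thebibliography}{99}

\bibitem[Anstee et~al.(2002)]{ARS}
Anstee, R.~P.; R\'onyai, L.; and Sali, A. 2002.
Shattering news. \emph{Graphs and Combinatorics} 18:59--73.

\bibitem[Dudley(1978)]{Dudley}
Dudley, R.~M. 1978.
Central limit theorems for empirical measures.
\emph{Annals of Probability} 6:899--929.

\bibitem[G\"artner and Welzl(1994)]{GW}
G\"artner, B., and Welzl, E. 1994.
Vapnik--Chervonenkis dimension and (pseudo-)hyperplane arrangements.
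\emph{Discrete \& Computational Geometry} 12:399--432.

\bibitem[Hinz(2021)]{Hinz}
Hinz, P. 2021.
Using activation histograms to bound the number of affine regions in ReLU
feed-forward neural networks. arXiv:2103.17174.

\bibitem[Hinz and van~de Geer(2019)]{HvdG}
Hinz, P., and van~de Geer, S. 2019.
A framework for the construction of upper bounds on the number of affine linear
regions of ReLU feed-forward neural networks.
\emph{IEEE Transactions on Information Theory} 65. arXiv:1806.01918.

\bibitem[Mont\'ufar(2017)]{Montufar}
Mont\'ufar, G. 2017.
Notes on the number of linear regions of deep neural networks. In \emph{SampTA}.

\bibitem[Pajor(1985)]{Pajor}
Pajor, A. 1985.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann.

\bibitem[Raghu et~al.(2017)]{Raghu}
Raghu, M.; Poole, B.; Kleinberg, J.; Ganguli, S.; and Sohl-Dickstein, J. 2017.
On the expressive power of deep neural networks. In \emph{ICML}.

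\bibitem[Salo and T\"orm\"a(2013)]{ST}
Salo, V., and T\"orm\"a, I. 2013.
Playing with subshifts. arXiv:1310.0650.

\bibitem[Sauer(1972)]{Sauer}
Sauer, N. 1972.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A} 13:145--147.

\bibitem[Serra and Ramalingam(2020)]{SR}
Serra, T., and Ramalingam, S. 2020.
Empirical bounds on linear regions of deep rectifier networks.
In \emph{AAAI}. arXiv:1810.03370.

\bibitem[Serra et~al.(2018)]{STR}
Serra, T.; Tjandraatmadja, C.; and Ramalingam, S. 2018.
Bounding and counting linear regions of deep neural networks.
In \emph{ICML}. arXiv:1711.02114.

\bibitem[Shelah(1972)]{Shelah}
Shelah, S. 1972.
A combinatorial problem; stability and order for models and theories in
infinitary languages. \emph{Pacific Journal of Mathematics} 41:247--261.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
Vapnik, V.~N., and Chervonenkis, A.~Ya. 1971.
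On the uniform convergence of relative frequencies of events to their
probabilities. \emph{Theory of Probability and Its Applications} 16:264--280.

\bibitem[Xie et~al.(2020)]{Xie}
Xie, Y.; Chen, G.; and Li, Q. 2020.
A general computational framework to measure the expressiveness of complex
networks using a tighter upper bound of linear regions. arXiv:2012.04428.

\bibitem[Zaslavsky(1975)]{Zaslavsky}
Zaslavsky, T. 1975.
Facing up to arrangements: Face-count formulas for partitions of space by
hyperplanes. \emph{Memoirs of the American Mathematical Society} 154.

\end{thebibliography}

\end{document}
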